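\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}

\newtheorem{mythm}{Theorem}[section]
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mycor}{Corollary}[section]
\newtheorem{mydef}{Definition}[section]

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Law}{\operatorname{Law}}

\title{\bf Exact Controllability of Backward-Forward Stackelberg Mean Field Games on the Torus by Randomized Public Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We study a Stackelberg mean field game with a backward leader and forward followers on the $d$-dimensional torus. The followers have a quadratic control cost and smooth nonlocal couplings. The leader's state is a finite-dimensional public price, and she commits to public lotteries which determine it. Under a saturation condition on the priced functions, she can steer the equilibrium distribution from any smooth positive density to any other, exactly and with probability one, at any prescribed positive time before the end of the game. Her control has finite moments of all orders. In every dimension the condition holds for a nonempty open set of scalar functions, so that one price can suffice. Deterministic or bounded strategies reach only a meagre set of targets. For Fourier instruments we obtain a necessary and sufficient condition for controllability to hold for all data. With monotone couplings the equilibrium is unique, and it approximates every decentralized approximate Nash equilibrium of the $N$-follower game.

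\vspace{2mm}
\noindent{\bf Keywords:}\quad Stackelberg mean field game, exact controllability, planning problem, public randomization, Hopf--Lax semigroup

\vspace{2mm}
\noindent{\bf Mathematics Subject Classification:}\quad 91A16, 91A65, 93B05, 93E20, 49N80

\section{Introduction}

{\it Mean field games} (MFGs), introduced by Lasry and Lions \cite{LL} and Huang et al. \cite{HMC}, describe equilibria of many weakly coupled agents through the law of a representative agent. In a {\it Stackelberg MFG}, a leader first commits to a strategy and the population then responds.
Bensoussan et al. \cite{BCY} treated delayed responses.
Moon and Ba\c{s}ar \cite{MB} solved the {\it linear-quadratic} (LQ) problem with open-loop information.
Cong and Shi \cite{CS} applied the direct approach to an LQ game in which the leader's state has a prescribed terminal value and her control is adapted to a public noise.
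Elie et al. \cite{EMP} and Djete \cite{Dj} considered a principal who pays each agent according to his own output.
Bergault et al. \cite{BCR} studied a leader who discloses private information through a random control, and proved that an optimal relaxed strategy exists.

These works compute or approximate the leader's optimum. A more basic question is which outcomes she can bring about at all. In the limit model of \cite{CS}, the deviation of a follower from the population mean solves an equation which does not involve the leader. She can therefore translate the followers' distribution, but she cannot change its shape. We ask whether, outside the LQ setting, a terminal condition can be imposed on the whole distribution. Tinbergen's rule \cite{Ti}, which asks for as many instruments as targets, suggests that it cannot. On the other hand, announcements are known to extend the reach of policy instruments in linear rational expectations models \cite{HDA}.

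Two approaches have been used to steer a distribution. The first is the {\it planning problem} of Lions, in which the planner may choose the agents' entire terminal cost; see Porretta \cite{Po}, Chen et al. \cite{CGP} and Ren et al. \cite{RTTY}. It gives exact results, but its instrument is infinite-dimensional. The second is {\it bilinear control} by finitely many deterministic functions of time, which is related to our problem by the Hopf--Cole transformation. Duca and Nersesyan \cite{DN} adapted the saturation method of Agrachev and Sarychev \cite{AS} to the Schr\"odinger equation. Duca et al. \cite{DPU} proved approximate controllability of heat equations on the torus, for instance with $2d+1$ trigonometric potentials, and exact controllability to the ground state when $d=1$. In this approach, exact controllability to arbitrary states is excluded by the compactness argument of Ball et al. \cite{BMS}.

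In this paper, we show that public randomization removes this obstruction. The followers' value function is computed backward in time, and the leader acts on it in two ways. Waiting applies a nonlinear semigroup to it, and a public lottery takes a convex combination. By alternating the two, she can approximate each Fourier mode at polynomial cost. A lottery over countably many such approximations acts linearly, so its probabilities can be chosen to cancel all the errors.

Our contributions are the following. Throughout, the followers move on the torus and the data are smooth.

$\bullet$ Under the saturation condition (H) of Section 2, every smooth positive density is reached exactly and almost surely at any given time $T_1\in(0,T)$, by a control with finite moments of all orders (Theorem \ref{thm-exact}). A whole smooth flow of positive densities on $[0,T_1]$ is implemented exactly with probability at least $1-\varepsilon$ (Theorem \ref{thm-impl}). The leader never observes a follower. We know of no earlier global exact controllability result for a nonlinear MFG with finitely many instruments.

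$\bullet$ In every dimension, (H) holds for a nonempty open set of scalar instruments (Theorem \ref{thm-one}). For Fourier instruments, controllability for all data is equivalent to an explicit arithmetic condition (Theorem \ref{thm-fourier}).

$\bullet$ Deterministic or bounded strategies reach only a meagre set of targets (Theorem \ref{thm-nogo}). Hence, under (H) and for a generic target, randomization lowers the leader's optimal cost by an unbounded factor as her control weight tends to zero (Corollary \ref{cor-value}).

$\bullet$ The construction gives decentralized $O(1/\sqrt N)$-Nash equilibria for $N$ followers. With monotone couplings, it also determines the limit of all decentralized approximate equilibria (Theorem \ref{thm-N}).

Some ingredients are borrowed. Trading the size of a sanction against its probability goes back to Becker \cite{Be}. The addition of frequencies in (\ref{add}) and the arithmetic condition in Theorem \ref{thm-fourier} come from \cite{DN}. The iteration in Lemma \ref{lem-sup} is that of the open mapping theorem.

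Section 2 formulates the problem. Section 3 describes the followers' response and constructs the leader's strategy. Section 4 treats the $N$-follower game. Section 5 gives obstructions and examples, and Section 6 concludes.

We use the following notation. Let $\T=\R^d/2\pi\Z^d$, with points $y=(y_1,\dots,y_d)$. We write $\mathbf 1_j$ for the $j$th unit vector and $\mathbf 1_S=\sum_{j\in S}\mathbf 1_j$. Put
$$q_z(y)=\tfrac12\operatorname{dist}(y,z)^2,\qquad e_{n,\theta}(y)=\cos(n\cdot y+\theta),\qquad \|h\|_\circ=\inf_{c\in\R}\|h-c\|_\infty .$$
The relation $h\simeq h'$ means that $h-h'$ does not depend on $y$. The set $\mathcal P$ of probability measures on $\T$ is equipped with the norm
$$|\mu|_*^2=\sum_{n\in\Z^d}(1+|n|^2)^{-d}\Big|\int \mathrm e^{-\mathrm i n\cdot y}\mu(dy)\Big|^2,$$
which metrizes weak convergence. Finally, $\cD$ is the set of smooth positive probability densities, with the $C^\infty$ topology.

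\section{Problem formulation}

A {\it strategy of the leader} consists of a filtered probability space $(\Omega^0,\cF^0,\{\cF^0_t\},\mathbb P^0)$ satisfying the usual conditions and a progressive control $u_0\in L^2_{\cF^0}(0,T;\R^k)$. The filtration is the public information, and the leader chooses it. We work on the product of $\Omega^0$ with a space carrying the followers' initial states and noises. The states satisfy
\begin{equation}\label{state}
\left\{
\begin{aligned}
dx_0(t)&=[A_0x_0(t)+B_0u_0(t)]dt+dM_0(t),& x_0(T)&=0,\\
dx_i(t)&=[b(x_i(t))+u_i(t)]dt+dW_i(t),& x_i(0)&=\xi_i,\quad i=1,\dots,N.
\end{aligned}
\right.
\end{equation}
Here $x_0\in\R^k$ is the {\it price}, $x_i\in\T$, $A_0,B_0$ are scalars, and $M_0$ is an $\cF^0_t$-martingale. Thus
\begin{equation}\label{price}
x_0(t)=-B_0\,\E\Big[\int_t^T\mathrm e^{A_0(t-s)}u_0(s)ds\,\Big|\,\cF^0_t\Big].
\end{equation}
Let $\cF^i_t=\cF^0_t\vee\sigma(\xi_i,W_i(s),s\le t)$. The decentralized control set of the $i$th follower is $\mathscr U_i=L^2_{\cF^i}(0,T;\R^d)$. With $m^{(N)}=\frac1N\sum_{i=1}^N\delta_{x_i}$, his cost is
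\begin{equation}\label{cost}
J^N_i(u_i,u_{-i})=\E\Big\{\int_0^T\Big[\tfrac12|u_i|^2+f(x_i,m^{(N)})+x_0\cdot V(x_i)\Big]dt+g(x_i(T),m^{(N)}(T))\Big\}.
\end{equation}
The fixed function $V:\T\to\R^k$ is the leader's {\it instrument}. The corresponding term in \cite{CS} is linear in $x_i$.

Assumptions (A1) and (A2) are always in force. Assumption (A3) is used only where stated.

\noindent{\bf (A1)} The $\xi_i$ have law $m_0\in\cD$, the $W_i$ are $d$-dimensional Brownian motions, and all of these are independent. The functions $b,V$ are smooth and $B_0\ne0$.

\noindent{\bf (A2)} The maps $m\mapsto f(\cdot,m)$ and $m\mapsto g(\cdot,m)$ are bounded in $C^r(\T)$ for every $r$, and Lipschitz from $(\mathcal P,|\cdot|_*)$ to $C(\T)$.

\noindent{\bf (A3)} $\int[f(\cdot,m)-f(\cdot,m')]\,d(m-m')\ge0$ for all $m,m'\in\mathcal P$, and likewise for $g$.

The condition on the instrument involves the Hopf--Lax semigroup
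$$Q_th(y)=\min_{z\in\T}\{h(z)+q_z(y)/t\},\qquad t>0.$$
Let $\cC_V$ be the smallest closed convex cone in $C(\T)$ which contains all functions $a\cdot V+c$, with $a\in\R^k$ and $c\in\R$, and is invariant under every $Q_t$.

\noindent{\bf (H)} $\cC_V=C(\T)$.

This condition depends on $V$ alone. It holds, for example, for $V=(\cos y,\sin y)$ on the circle.

For a continuous $\cF^0_t$-adapted flow $m(\cdot)$ in $\mathcal P$, let $J(u;m)$ be the cost (\ref{cost}) of one follower with $m^{(N)}$ replaced by $m$. We omit his index when no confusion can arise.

\begin{mydef}
Fix a strategy of the leader.

(i) A pair $(m,\hat u)$ is a mean field equilibrium if $\hat u$ minimizes $J(\cdot\,;m)$ over $\mathscr U_1$ and its state satisfies $m(t)=\Law(\hat x(t)|\cF^0_T)$ for all $t$.

(ii) A profile $(u_1,\dots,u_N)\in\prod_i\mathscr U_i$ is an $\epsilon$-Nash equilibrium if $J_i^N(u_i,u_{-i})\le J_i^N(u_i',u_{-i})+\epsilon$ for all $i$ and all $u_i'\in\mathscr U_i$.
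\end{mydef}

Fix $T_1\in(0,T)$. Both $T_1$ and $T-T_1$ may be arbitrarily small. Our problem is the following.

\noindent{\bf (P0)}: Given $m_1\in\cD$, find a strategy of the leader and a mean field equilibrium with $m(T_1)=m_1$ almost surely.

\section{Strategies in the mean field game}

\subsection{Response of the followers to finitely many announcements}

{\it Finite data} on $[t_0,T]$ consist of the following objects. The first is a deterministic partition $t_0<\dots<t_L=T$. The second is a public filtration of finite $\sigma$-fields which is constant on each $[t_l,t_{l+1})$ and on $[t_{L-1},T]$. The third is an adapted running cost $F(t,y)$, piecewise continuous in $t$, together with an $\cF^0_T$-measurable terminal cost $G(y)$, both bounded in every $C^r(\T)$. The initial state is independent of the public filtration.

\noindent{\bf (P1)}: Minimize $\E\{\int_{t_0}^T[\frac12|u|^2+F(t,x)]dt+G(x(T))\}$ subject to $dx=[b(x)+u]dt+dW$.

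Let $\cL=\frac12\Delta+b\cdot\nabla$. Define the value field backward by $v(T)=G$ and
\begin{equation}\label{HJ}
\partial_tv+\cL v-\tfrac12|\nabla v|^2+F=0\ \text{ on }[t_l,t_{l+1}),\qquad v(t_{l+1}-)=\E[v(t_{l+1})|\cF^0_{t_l}].
\end{equation}
On each interval $\mathrm e^{-v}$ solves a linear parabolic equation, so $v$ is well defined and smooth in $y$. The next facts are standard; compare \cite[Section 2.2]{BCR}.

\begin{mylem}\label{lem-ver}
(i) The cost of any control in {\bf (P1)} equals $\E v(t_0,x(t_0))+\frac12\E\int_{t_0}^T|u+\nabla v(t,x)|^2dt$.

(ii) If $F$ and $G$ are changed uniformly by at most $\eta$, then $v$ changes by at most $(T+1)\eta$.

(iii) We have $\|v\|_{C^1}\le C\sup(\|F\|_{C^1}+\|G\|_{C^1})$. Every $C^r$ norm of $v$ is bounded in terms of $b$, $T$ and the bounds on $F,G$, independently of the partition and the filtration. If the initial law is $m_0$, the same is true of the conditional density of the optimal state.
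\end{mylem}

\begin{proof}
For (i), apply It\^o's formula on each interval. The jumps of $v(t,x(t))$ have mean zero. Part (ii) and the $C^1$ bound follow from the maximum principle for $v$ and $\nabla v$, because conditional expectations do not increase norms. Next, Duhamel's formula gives
$$v(t)=\E\Big[\mathrm e^{(T-t)\Delta/2}G+\int_t^T\mathrm e^{(s-t)\Delta/2}\big(F+b\cdot\nabla v-\tfrac12|\nabla v|^2\big)ds\,\Big|\,\cF^0_t\Big].$$
We have $\||\nabla v|^2\|_{C^r}\le C_r\|v\|_{C^1}\|v\|_{C^{r+1}}$. Hence $\nu(t)=\max_{\Omega^0}\|v(t)\|_{C^{r+1}}$ satisfies
$$\nu(t)\le C+C\int_t^T(s-t)^{-1/2}\nu(s)ds,$$
and the singular Gronwall inequality bounds $\nu$. The same argument applies forward in time to the Fokker--Planck equation $\partial_tm=\cL^*m+\operatorname{div}(m\nabla v)$.
\end{proof}

Let $x$ be driven by $u$, and let $\hat x$ be driven by the feedback $-\nabla v$ from the same initial state. Then
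\begin{equation}\label{pinsker}
\E\big\|\Law(x(t)|\cF^0_T)-\Law(\hat x(t)|\cF^0_T)\big\|_{TV}^2\le\E\int_{t_0}^T|u+\nabla v(s,x)|^2ds .
\end{equation}
Indeed, fix a point of $\Omega^0$. The two states are the images of $W+\int(u+\nabla v)ds$ and of $W$ under the same solution map. The relative entropy of these two inputs is at most half the energy of the added drift, and Pinsker's inequality applies. This argument is valid for any adapted field $v$ which is bounded in $C^2$ in each scenario.

We now describe the leader's elementary strategies. Fix $\chi\in C_c^\infty(0,1)$ with $\chi\ge0$ and $\int\chi=1$.

\begin{mydef}
A plan is obtained by finitely many uses of the following rules, where $s$ is the time since its start.

(i) The null plan $\emptyset$ has $x_0=0$ and duration $0$.

(ii) The pulse $(a,\delta)\in\R^k\times(0,1]$ has $x_0(s)=a\chi(s/\delta)/\delta$, duration $\delta$ and size $\max\{|a|,1/\delta\}$.

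(iii) The leader may wait for a time $\sigma$ with $x_0=0$, and then start a plan. This adds $\sigma$ to the duration.

(iv) The leader may publicly draw one of finitely many plans, and start it at once.

The duration and the size of a plan are the maxima over its scenarios.
\end{mydef}

The filtration of a plan is generated by the draws made so far. Each scenario contains at most one pulse. If the plan ends before $T$, its price solves (\ref{state}) with $M_0=0$ and
\begin{equation}\label{u0}
u_0=B_0^{-1}(\dot x_0-A_0x_0),\qquad |x_0|+|u_0|\le C\,(\text{size})^3 .
\end{equation}

Start a plan $\pi$ at time $t$, and let $m$ be a continuous flow adapted to it. Denote by $w^\pi(t,m)$ the function $\E v(t,\cdot)$ for $F=f(\cdot,m)+x_0\cdot V$ and $G=g(\cdot,m(T))$. This is the followers' value before any draw is made. Denote by $w^\pi$ the same function when $f=g=0$. It does not depend on $t$. By Lemma \ref{lem-ver}(ii),
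\begin{equation}\label{pure}
\|w^\pi(t,m)-w^\pi\|_\infty\le C_0,
\end{equation}
where $C_0$ is independent of $\pi,t,m$.

\begin{mylem}\label{lem-eq}
Let $\pi$ have duration less than $T-T_1$, and let $\bar m\in C([0,T_1];\mathcal P)$. For each $t\le T_1$, the game on $[t,T]$ with plan $\pi$ and initial law $\bar m(t)$ has an equilibrium flow $m^t$. It can be chosen to be Borel in $t$.
\end{mylem}

\begin{proof}
Parametrize flows by the elapsed time $s\in[0,T]$, freezing optimal states after $s=T-t$. The optimal drifts are bounded in terms of $\pi$. Therefore the conditional laws of the optimal states lie in a fixed set $\mathcal M$ of adapted flows with a common $\frac12$-H\"older constant in the $1$-Wasserstein distance. This set is convex, and it is compact because there are finitely many scenarios.

By Lemma \ref{lem-ver}(ii), (iii) and interpolation, $\nabla v$ depends continuously on $(t,m)$. So the response map $[0,T_1]\times\mathcal M\to\mathcal M$ is continuous. Schauder's theorem gives a fixed point for each $t$. The fixed point sets have a compact graph, and hence a Borel selection by the Kuratowski--Ryll-Nardzewski theorem.
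\end{proof}

\subsection{Approximation at polynomial cost}

For $K\ge2$ and $p\ge1$, let $\cA(K,p)$ be the set of $h\in\cC_V$ with the following property. For every $R\ge K$ there is a plan $\pi$ with
\begin{equation}\label{att}
\text{duration}\le1/R,\qquad\text{size}\le R^p,\qquad\|w^\pi-Rh\|_\circ\le1 .
\end{equation}
Let $\cA$ be the union of these sets. Given a plan for some $R'\ge R$, the leader can run it with probability $R/R'$ and run the null plan otherwise. This multiplies $w^\pi$ by $R/R'$. Hence
\begin{equation}\label{dilute}
\cA(K^l,p)\subset\cA(K,lp),\qquad l\ge1 .
\end{equation}
Thus constant factors and fixed powers of $K$ only change the exponent. We use this without further comment.

\begin{mylem}\label{lem-rules}
There is $p'$, depending only on $p,d,b,V$, such that each of the following functions belongs to $\cA(K,p')$:

(a) $a\cdot V+c$, if $|a|\le K$;

(b) any $h\in C(\T)$ such that for every $R\ge K$ some $h_R\in\cA(R,p)$ satisfies $\|h-h_R\|_\circ\le1/R$;

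(c) any nonnegative combination, or integral of a continuous family, of elements of $\cA(K,p)$ with total weight at most $K$;

(d) $Q_th$, if $h\in\cA(K,p)$, $\Lip h\le K$ and $0<t\le1$;

(e) $-|\nabla h|^2$, if $\pm h\in\cA(K,p)$ and $\|h\|_{C^2}\le K$.
\end{mylem}

\begin{proof}
All operations below preserve $\cC_V$, so only (\ref{att}) needs proof.

(a) Use the pulse $(Ra,\delta)$, and let $\ell=\Lip(Ra\cdot V)\le CR^2$. For $s\le\delta$, a follower starting at $y$ satisfies $|x(s)-y|\le\int_0^\delta|u|+\delta\|b\|_\infty+|W(s)|$. Take $u=0$ for an upper bound, and use $\frac12|u|^2-\ell|u|\ge-\frac12\ell^2$ for a lower bound. This gives $\|w^\pi-Ra\cdot V\|_\infty\le C\ell\sqrt\delta+\ell^2\delta/2$. Choose $\delta=R^{-p'}$ with $p'$ large.

(b) Run the plan for $2Rh_{2R}$ with probability $\frac12$. The error is at most $\frac12+\frac12$.

(c) For $\sum_j\lambda_jh_j$, run the plan for $RKh_j$ with probability $\lambda_j/K$, and the null plan otherwise. Integrals follow by (b).

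(d) Waiting for a time $\sigma\le1$ replaces $w^\pi$ by $S_\sigma w^\pi$, where
$$S_\sigma h(y)=\inf_u\E\Big[\frac12\int_0^\sigma|u|^2ds+h(x(\sigma))\Big],\qquad x(0)=y.$$
This operator does not increase distances in $\|\cdot\|_\circ$. If $x(\sigma)$ is replaced by $y+\int_0^\sigma u$, the infimum becomes $Q_\sigma h(y)$. Hence $\|S_\sigma h-Q_\sigma h\|_\infty\le C\sqrt\sigma\Lip h$.

Now wait for the time $t/R'$ and then run the plan for $R'h$. Since $Q_{t/R'}(R'h)=R'Q_th$, we obtain $R'Q_th$ with error at most $1+CK\sqrt{R'}$ and duration at most $2/R'$. Run this plan with probability $R/R'$, where $R'$ is a sufficiently high fixed power of $R$.

(e) Taylor's formula gives $\big\|\frac2t(Q_th-h)+|\nabla h|^2\big\|_\infty\le CtK^3$. Apply (d), (c) and (b), with $1/t$ a sufficiently high fixed power of $R$.
\end{proof}

Call $z\in\T$ a {\it well} if $h\ge h(z)+cq_z$ for some $c>0$ and some Lipschitz $h\in\cA$. Call $V$ {\it coupled} if there is no partition of the coordinates into two nonempty groups $y',y''$ such that $V(y)=V'(y')+V''(y'')$.

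\begin{mypro}\label{pro-H}
The following statements are equivalent.

(i) Condition (H) holds.

(ii) $V$ is coupled, and every point of $\T$ is at $\ell^\infty$ distance less than $\pi/8$ from a well.

(iii) There is $p$ such that $e_{n,\theta}\in\cA(2|n|,p)$ for all $n\in\Z^d\setminus\{0\}$ and all $\theta$.

Moreover, the smooth $V$ satisfying (H) form a relatively open set for the uniform norm.
\end{mypro}

\begin{proof}
Statement (iii) implies (i) because $\cA\subset\cC_V$.

{\it From (i) to (ii).} The functions $h'(y')+h''(y'')$ form a proper closed subspace which is invariant under $Q_t$. So $V$ is coupled.

Let $\cC^0_V$ be the set of functions obtained from the $a\cdot V+c$ by finitely many nonnegative combinations and operators $Q_t$, $t\le1$. It is dense in $\cC_V$. Its elements are Lipschitz and belong to $\cA$ by Lemma \ref{lem-rules}. Fix $z\in\T$ and a small $\eta>0$, depending only on $d$. Choose $h_0,\tilde h_1,\dots,\tilde h_d\in\cC_V^0$ with
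\begin{equation}\label{finite-test}
\|h_0-q_z\|_\infty<\eta,\qquad\|\tilde h_j-q_{z+\mathbf 1_j}\|_\infty<\eta .
\end{equation}
Put $h_j=Q_1\tilde h_j$ and $H=(h_1,\dots,h_d)$. Let $O$ be the ball of radius $1/(4\sqrt d)$ about $z$.

We have $Q_1q_{z+\mathbf 1_j}=\frac12q_{z+\mathbf 1_j}$. So on the unit ball about $z$ the function $h_j(y)-\frac14|y-z-\mathbf 1_j|^2$ is bounded by $\eta$. It becomes concave after subtracting $|y|^2/2$, and therefore its Lipschitz constant on $O$ is at most $3\sqrt\eta$. For small $\eta$ it follows that
\begin{equation}\label{bilip}
|H(y)-H(y')|\ge\tfrac14|y-y'|,\qquad y,y'\in O .
\end{equation}

For small $\lambda\in(0,\infty)^d$, the function $h=h_0+\lambda\cdot H$ lies in $\cA$. Outside $O$ it exceeds its minimum by a fixed positive amount. The function $M(\lambda)=\min_\T(h_0+\lambda\cdot H)$ is concave and Lipschitz on $\R^d$. By Alexandrov's theorem we may choose $\lambda$ at which $M$ is twice differentiable. Let $z'\in O$ minimize $h$. Then $\nabla M(\lambda)=H(z')$, and for all $y$ and all $\zeta\in\R^d$,
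$$h(y)+\zeta\cdot H(y)\ge M(\lambda+\zeta)\ge h(z')+\zeta\cdot H(z')-C|\zeta|^2 .$$
Optimizing in $\zeta$ gives $h(y)-h(z')\ge|H(y)-H(z')|^2/(4C)$. By (\ref{bilip}), $z'$ is a well, and it lies within $\frac14$ of $z$. Letting $z$ range over a finite $\frac18$-net proves (ii).

This argument uses only finitely many strict inequalities (\ref{finite-test}). Each function in them is given by a finite formula which is continuous in $V$ for the uniform norm. Being coupled is also an open condition. So openness follows once the equivalence is proved.

{\it From (ii) to (iii).} We proceed in four steps.

{\it Step 1: all $q_z$ belong to one set $\cA(2,p)$.} Suppose that $h\in\cA(K,p)$, $\Lip h\le K$ and $h\ge h(z)+q_z/K$. Then
$$\frac{R}{1+R}\,q_z=Q_1(Rq_z)\le Q_1(KRh)-KRh(z)\le q_z .$$
By Lemma \ref{lem-rules}, $q_z\in\cA(K,p')$. In particular $q_z\in\cA$ for every well $z$.

By compactness, finitely many wells suffice in (ii). Given any $z$, choose among them a well $z^\varsigma$ within $\pi/8$ of $z+\frac\pi8\varsigma$ for each $\varsigma\in\{\pm1\}^d$. There is one such well in each open orthant about $z$, so $z=\sum\lambda_\varsigma z^\varsigma$ is a convex combination. We claim that $h=\sum\lambda_\varsigma q_{z^\varsigma}$ satisfies $h\ge h(z)+q_z/6$.

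Both sides split into sums over the coordinates, so take $d=1$ and $z=0$. Then $|z^\varsigma|<\pi/4$. If $|y|\le3\pi/4$, we have $h(y)-h(0)=y^2/2$. If $3\pi/4<|y|\le\pi$, we have $h(y)-h(0)\ge\pi^2/8-\pi^2/32\ge\pi^2/12$. This proves the claim. The first observation now applies with constants independent of $z$.

{\it Step 2: functions of one coordinate.} On the circle, $q_0''=1-2\pi\delta_\pi$. So every periodic $\varphi\in C^2$ with $\|\varphi''\|_\infty\le K$ satisfies
$$\varphi(y_j)\simeq(2\pi)^{-d}\int_\T[K-\varphi''(z_j+\pi)]\,q_z(y)\,dz .$$
The weight is nonnegative and has mass $K$. Hence $\varphi(y_j)\in\cA(K,p)$, with $p$ independent of $\varphi$ and $K$.

{\it Step 3: translations.} Let $\mathcal G$ be the set of maps $\Phi=\mathrm{id}+\varphi'$ of $\R$, where $\varphi$ is smooth, periodic and $\|\varphi''\|_\infty\le\frac12$. Let $\Phi$ and $\varphi$ act on the $j$th coordinate. The function $z\mapsto\varphi(z_j)+\frac12|y-z|^2$ on $\R^d$ has Hessian at least $\frac12I$, and its minimizer is $\Phi^{-1}(y)$. So, if $\Lip h\le K$,
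$$0\le h\circ\Phi^{-1}-\big[Q_t(h+\varphi/t)-Q_1\varphi/t\big]\le tK^2 .$$
The function $Q_1\varphi$ depends on $y_j$ only, and its second derivative $1-(\Phi^{-1})'$ is bounded by $1$. By Step 2 and Lemma \ref{lem-rules}, if also $h\in\cA(K,p)$, then $h\circ\Phi^{-1}\in\cA(K,p')$.

Take $\Phi_1=\mathrm{id}+\eta\cos$ and $\Phi_2=\mathrm{id}+\eta\sin$. The mean of $\Phi_1\circ\Phi_2-\mathrm{id}$ is $c(\eta)=-\eta^2/2+O(\eta^3)$. Put $\Phi_3=(\Phi_1\circ\Phi_2-c(\eta))^{-1}$. If a circle diffeomorphism $\mathrm{id}+D$ has $\int D=0$, then the displacement of its inverse has integral $-\int D(1+D')=0$. Hence $\Phi_1,\Phi_2,\Phi_3\in\mathcal G$ for small $\eta$, and
$$\Phi_1\circ\Phi_2\circ\Phi_3=\mathrm{id}+c(\eta).$$
The values $c(\eta)$ cover an interval. So every translation of $\T$ is a composition of a bounded number of maps $\Phi^{-1}$.

It follows that all translates of the components $\pm V_l$ lie in one set $\cA(2,p)$. Integrate $V_l(y-z)$ against $1+e_{n,\theta}(z)$. We find that whenever $n\ne0$ and the Fourier coefficient $\hat V(n)$ is nonzero, all $e_{n,\theta}$ lie in one set $\cA(2,p_n)$.

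{\it Step 4: adding frequencies.} Direct expansion gives
\begin{equation}\label{add}
-\tfrac12|\nabla(e_{n,\theta}+e_{n',0})|^2-\tfrac12|\nabla(e_{n,\theta+\pi/2}+e_{n',-\pi/2})|^2\simeq(n\cdot n')\,e_{n+n',\theta}.
\end{equation}
Call $n$ {\it $(K,p)$-good} if all $e_{n,\theta}$ lie in $\cA(K,p)$, and {\it good} if this holds for some $K,p$. Suppose that $n,n'$ are $(K,p)$-good, $|n|,|n'|\le K$ and $n\cdot n'\ne0$. By (\ref{add}) and Lemma \ref{lem-rules}, $n+n'$ is $(K,p')$-good.

By Step 2 we may take $n'=l\mathbf 1_j$. So any nonzero coordinate of a good vector can be changed arbitrarily in one step. If two good vectors have intersecting supports $S,S'$, then $\mathbf 1_S$, $\mathbf 1_{S'}$ and their sum are good. Since $V$ is coupled, the supports of its frequencies connect $\{1,\dots,d\}$. Hence $(1,\dots,1)$ is good; for $d=1$ this is already Step 2. Every $n\ne0$ is reached from this vector in at most $d$ steps, through vectors of length at most $C|n|$. This proves (iii).
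\end{proof}

\subsection{Exact strategy of the leader}

List the functions $\pm\cos(n\cdot y)$ and $\pm\sin(n\cdot y)$, with one $n\neq0$ from each pair $\pm n$, as $(e_\iota)_{\iota\in I}$. Put $|\iota|=|n|$. Taking positive and negative parts of the real Fourier coefficients, we write every smooth $h$ as
$$h\simeq\sum_{\iota}c_\iota(h)e_\iota,\quad c_\iota(h)\ge0,\qquad\text{and set}\qquad\|h\|_s=\sum_\iota c_\iota(h)|\iota|^s .$$
This is a seminorm equivalent to $\sum_{n\ne0}|n|^s|\hat h(n)|$. For integers $s\geq 0$ we have $\|h\|_s\le C_s\|h\|_{C^{s+d+1}}$. Let $s_0=d+3$.

A short waiting period turns the uniform approximation of Proposition \ref{pro-H} into an approximation in these seminorms.

\begin{mypro}\label{pro-atoms}
Assume (H), and let $\Gamma\ge1$. There are plans $\pi_\iota$ of duration less than $T-T_1$ and size at most $C|\iota|^p$, and numbers $a_\iota\ge\Gamma|\iota|^{-s_0}$, with the following property. For every $t\le T_1$ and every adapted flow $m$, the error $r_\iota=w^{\pi_\iota}(t,m)/a_\iota-e_\iota$ satisfies
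\begin{equation}\label{atoms}
\|r_\iota\|_{s_0}\le\tfrac14|\iota|^{s_0},\qquad\|r_\iota\|_{s+1}\le C_s|\iota|^s\quad\text{for all integers }s\ge s_0 .
\end{equation}
The constants do not depend on $\iota,t,m$.
\end{mypro}

\begin{proof}
Consider the following plan, with parameters $\sigma,a,R$. Wait for the time $\sigma$. Then, with probability $a/R$, run the plan for $Re_\iota$ given by Proposition \ref{pro-H}(iii), and otherwise run the null plan. By (\ref{pure}) and (\ref{att}), the value just before this draw is, up to a constant,
\begin{equation}\label{before}
ae_\iota+v^\emptyset+\rho,\qquad\|\rho\|_\infty\le Ca/R .
\end{equation}
Here $v^\emptyset$ is the value in the null branch. By Lemma \ref{lem-ver}(iii), it is bounded in every $C^r$, uniformly in $\iota,t,m$ and the parameters.

Let $\tilde v$ solve (\ref{HJ}) on $[t,t+\sigma]$ with $F=f(\cdot,m)$ and a smooth terminal value $\tilde v_1$. Let $P$ be the transition operator of $dx=(b-\nabla\tilde v)ds+dW$ over this interval. By the Hopf--Cole transformation, the solution with terminal value $\tilde v_1+h$ equals $\tilde v(t)-\log P\mathrm e^{-h}$ at time $t$. For $\sigma\le1$ and $\|h\|_\infty\le1$,
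\begin{equation}\label{smooth}
\|Ph\|_{C^r}\le C_r\sigma^{-r/2}\|h\|_\infty,\qquad\|\log P\mathrm e^{-h}+Ph\|_{C^r}\le C_r\sigma^{-r/2}\|h\|_\infty^2 .
\end{equation}
The constants depend on bounds for the derivatives of $\tilde v_1$. The first inequality is the usual parabolic smoothing estimate. For the second, put $\zeta=P(\mathrm e^{-h}-1)$ and write the function as $[\log(1+\zeta)-\zeta]+P(\mathrm e^{-h}-1+h)$. Then apply the first inequality and the chain rule, noting that $1+\zeta\ge\mathrm e^{-1}$.

{\it High frequencies.} Let $n$ be the frequency of $e_\iota$. Choose
$$\sigma=|n|^{-2},\qquad a=1/R=|n|^{-d-2},\qquad a_\iota=\mathrm e^{-1/2}a,$$
and take $\tilde v_1=v^\emptyset$, $h=ae_\iota+\rho$. The diffusion started at $y$ ends at $y+Z+\beta(y)$, where $Z$ is the Brownian increment and $\beta$ is the integrated drift. Since the noise is additive, $\|\beta\|_{C^r}\le C_r\sigma$ pathwise. Thus $\|\mathrm e^{\mathrm in\cdot\beta}-1\|_{C^r}\le C_r/|n|$, and
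$$P\mathrm e^{\mathrm in\cdot y}=\mathrm e^{\mathrm in\cdot y}\big(\mathrm e^{-1/2}+\omega(y)\big),\qquad\|\omega\|_{C^r}\le C_r/|n| .$$
Since $|n+l|\le|n|(1+|l|)$, this gives $\|Pe_\iota-\mathrm e^{-1/2}e_\iota\|_s\le C_s|n|^{s-1}$. Now use $\|\rho\|_\infty\le Ca^2$ and (\ref{smooth}) with $r=s+d+1$. For $s\ge s_0$ we obtain
$$\|w^{\pi_\iota}(t,m)-a_\iota e_\iota\|_s\le C_s\big(1+a|n|^{s-1}+a^2|n|^{s+d+1}\big)\le 3C_s\,a|n|^{s-1}.$$
Also $a_\iota|n|^{s_0}=\mathrm e^{-1/2}|n|$, the duration is at most $\sigma+1/R$, and the size is polynomial in $|n|$. So all assertions hold for $|n|\ge n_0$, if $n_0$ is large.

{\it Low frequencies.} Let $C_*$ bound $\|v^\emptyset\|_{s_0}$. For the finitely many $\iota$ with $|\iota|<n_0$, choose $a_\iota=a=\max\{\Gamma,4(C_*+1)\}$. Take $\tilde v_1=ae_\iota+v^\emptyset$ and $h=\rho$. The derivative $\partial_t\tilde v$ is bounded in every $C^r$. So (\ref{before}) and (\ref{smooth}) give
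$$\|w^{\pi_\iota}(t,m)-ae_\iota\|_{s_0}\le C_*+C(a,n_0)\big(\sigma+\sigma^{-(s_0+d+1)/2}/R\big).$$
Choose $\sigma$ small and then $R$ large, so that the right side is at most $a/4$ and the duration is less than $T-T_1$. With these parameters fixed, (\ref{smooth}) bounds all higher seminorms uniformly in $t,m$.
\end{proof}

The errors can now be removed by a nonnegative superposition.

\begin{mylem}\label{lem-sup}
Suppose that $\|r'_\iota\|_{s_0}\le\frac12|\iota|^{s_0}$ and $\|r'_\iota\|_{s+1}\le C_s|\iota|^s$ for all $\iota$ and all integers $s\ge s_0$. Then every smooth $h$ can be written as $h\simeq\sum_\iota\gamma_\iota(e_\iota+r'_\iota)$, where $\gamma_\iota\ge0$ and
$$\sum_\iota\gamma_\iota|\iota|^{s_0}\le2\|h\|_{s_0},\qquad\sum_\iota\gamma_\iota|\iota|^s\le C'_s\|h\|_s\quad(s\ge s_0).$$
If $h$ and the $r'_\iota$ are Borel functions of a parameter, then so are the $\gamma_\iota$.
\end{mylem}

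\begin{proof}
Normalize all functions to have mean zero. Put $h_0=h$ and $h_{j+1}=-\sum_\iota c_\iota(h_j)r'_\iota$. Then
$$h_j-h_{j+1}=\sum_\iota c_\iota(h_j)(e_\iota+r_\iota'),\qquad\|h_{j+1}\|_{s_0}\le\tfrac12\|h_j\|_{s_0},\qquad\|h_{j+1}\|_{s+1}\le C_s\|h_j\|_s .$$
Set $\gamma_\iota=\sum_jc_\iota(h_j)$, so that $\sum_\iota\gamma_\iota|\iota|^s=\sum_j\|h_j\|_s$. Summing the first relation gives the representation. The second gives the bound for $s_0$. The third gives the other bounds by induction on $s$.
\end{proof}

Let $\bar v\in C^1([0,T_1];C^\infty(\T))$. Let $\bar m$ be the flow of laws generated from $m_0$ by the feedback $-\nabla\bar v$. Every smooth flow of positive probability densities starting at $m_0$ arises in this way, by solving the elliptic equation $\operatorname{div}(\bar m\nabla\bar v)=\partial_t\bar m-\cL^*\bar m$. Define
\begin{equation}\label{residual}
\Psi=-\big[\partial_t\bar v+\cL\bar v-\tfrac12|\nabla\bar v|^2+f(\cdot,\bar m)\big].
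\end{equation}
This is the running tax which a leader with unrestricted instruments would charge in order to obtain $\bar v$.

\begin{mythm}\label{thm-impl}
Assume (A1), (A2) and (H), and let $\bar v$ be as above. For every $\varepsilon\in(0,1)$ there are a strategy of the leader, an $\cF^0_t$-stopping time $\tau\le T_1$, and a mean field equilibrium $(m,\hat u)$ with $\hat u=-\nabla v(t,\hat x)$ for an $\cF^0_t$-adapted field $v$, such that the following hold.

(i) We have $v=\bar v$ on $[0,\tau)$, and $m=\bar m$ and $x_0=0$ on $[0,\tau]$.

(ii) With probability at least $1-\varepsilon$, we have $\tau=T_1$ and $x_0=u_0=0$ on $[0,T]$. If $\Psi=0$, then $\tau=T_1$ almost surely.

(iii) In each scenario $x_0$ consists of at most one pulse, and $\E\sup_t|u_0(t)|^l<\infty$ for all $l\geq1$.

(iv) Every $u\in\mathscr U_1$, with state $x$, satisfies
\begin{equation}\label{gap}
J(u;m)=J(\hat u;m)+\frac12\E\int_0^T|u+\nabla v(t,x)|^2dt .
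\end{equation}
\end{mythm}

\begin{proof}
{\it The leader's strategy.} Let $w_\emptyset$ be the value in an equilibrium for the null plan started at $T_1$ from $\bar m(T_1)$. Choose $\Gamma\ge1$ such that
$$\Gamma\ge4\max\Big\{\sup_t\|\bar v(t)\|_{s_0},\|w_\emptyset\|_{s_0}\Big\},\qquad\varepsilon\Gamma\ge2\int_0^{T_1}\|\Psi\|_{s_0}dt+2\|\bar v(T_1)-w_\emptyset\|_{s_0}.$$
Take the plans $\pi_\iota$ of Proposition \ref{pro-atoms}. Let $w_\iota(t)$ be the value of $\pi_\iota$ in the equilibrium of Lemma \ref{lem-eq} started at $t$ from $\bar m(t)$. These functions are fixed before the probabilities below are chosen.

Apply Lemma \ref{lem-sup} to $\Psi(t)$ with $r'_\iota=r_\iota-\bar v(t)/a_\iota$. Apply it also to $\bar v(T_1)-w_\emptyset$ with $r'_\iota=r_\iota-w_\emptyset/a_\iota$. Its hypotheses follow from (\ref{atoms}) and $1/a_\iota\le|\iota|^{s_0}/\Gamma$. Dividing the coefficients by $a_\iota$, we get Borel functions $\lambda_\iota(t)\ge0$ and numbers $\alpha_\iota\ge0$ such that
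\begin{equation}\label{balance}
\sum_\iota\lambda_\iota(t)[w_\iota(t)-\bar v(t)]\simeq\Psi(t),\qquad\sum_\iota\alpha_\iota[w_\iota(T_1)-w_\emptyset]\simeq\bar v(T_1)-w_\emptyset .
\end{equation}
With $\lambda=\sum_\iota\lambda_\iota$ and $\alpha=\sum_\iota\alpha_\iota$, they satisfy
\begin{equation}\label{moments}
\int_0^{T_1}\lambda\,dt+\alpha\le\varepsilon,\qquad\sup_t\sum_\iota(\lambda_\iota(t)+\alpha_\iota)|\iota|^s<\infty\quad\text{for all }s .
\end{equation}
By Lemma \ref{lem-ver}(iii), $\|w_\iota(t)\|_{C^1}$ grows at most polynomially in $|\iota|$. So the series in (\ref{balance}) converge uniformly.

The leader makes no announcement until a random time $\tau$. On $[0,T_1)$, she announces and starts $\pi_\iota$ with hazard rate $\lambda_\iota(t)$. If this has not happened before $T_1$, then $\tau=T_1$. In that case she starts $\pi_\iota$ with probability $\alpha_\iota$, and the null plan with probability $1-\alpha$. The public filtration records this announcement and the later draws. For $t<T_1$,
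$$\mathbb P(\tau>t)=\Pi(t):=\exp\Big(-\int_0^t\lambda\,ds\Big).$$
Now (ii) and (iii) follow from (\ref{moments}), (\ref{u0}) and the polynomial size of the plans. Note that $\lambda=0$ when $\Psi=0$.

{\it The followers' response.} Put $(v,m)=(\bar v,\bar m)$ before $\tau$. From $\tau$ on, use the selected equilibrium of the announced plan. Then (i) holds, and $m$ is the conditional law of the state driven by $-\nabla v$. This control is square integrable by (\ref{moments}). It remains to prove (\ref{gap}), which also gives its optimality.

Let $u\in\mathscr U_1$. The event $\{\tau>t\}$ is an atom of $\cF^0_t$ for $t<T_1$. So before $\tau$ the control $u$ agrees with a control $u^\circ$ which depends only on $(\xi,W)$. The latter is square integrable on $[0,T_1]$, because $\Pi(T_1)>0$. Let $x^\circ$ be its state. Condition on $\tau$ and on the announced plan, and apply Lemma \ref{lem-ver}(i) after $\tau$. This gives
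\begin{align*}
J(u;m)={}&\E\int_0^{T_1}\Pi\Big[\tfrac12|u^\circ|^2+f(x^\circ,\bar m)+\sum_\iota\lambda_\iota w_\iota(t,x^\circ)\Big]dt\\
&+\Pi(T_1)\,\E\Big[\Big((1-\alpha)w_\emptyset+\sum_\iota\alpha_\iota w_\iota(T_1)\Big)(x^\circ(T_1))\Big]+\frac12\E\int_\tau^T|u+\nabla v(t,x)|^2dt .
\end{align*}
By (\ref{balance}), up to terms independent of $u$, the first sum is $\lambda\bar v+\Psi$ and the terminal function is $\bar v(T_1)$. On the other hand, It\^o's formula and (\ref{residual}) give
$$\Pi(T_1)\E\bar v(T_1,x^\circ(T_1))=\E\bar v(0,\xi)+\E\int_0^{T_1}\Pi\big[-\lambda\bar v-\Psi-f+\tfrac12|\nabla\bar v|^2+u^\circ\cdot\nabla\bar v\big]dt .$$
Substituting, we obtain
$$J(u;m)=\text{const}+\frac12\E\int_0^{T_1}\Pi\,|u^\circ+\nabla\bar v(t,x^\circ)|^2dt+\frac12\E\int_\tau^T|u+\nabla v(t,x)|^2dt .$$
The middle term equals $\frac12\E\int_0^\tau|u+\nabla v(t,x)|^2dt$. This proves (\ref{gap}).
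\end{proof}

We can now solve Problem {\bf (P0)}.

\begin{mythm}\label{thm-exact}
Assume (A1), (A2) and (H). For every $m_1\in\cD$, $T_1\in(0,T)$ and $\varepsilon\in(0,1)$, there are a strategy of the leader and a mean field equilibrium such that
$$m(T_1)=m_1\quad\text{almost surely}.$$
The price vanishes on $[0,T_1]$ and consists of at most one pulse afterwards. It vanishes identically with probability at least $1-\varepsilon$. All moments of $\sup_t|u_0(t)|$ are finite.
\end{mythm}

\begin{proof}
By Theorem \ref{thm-impl}, it suffices to find $\bar v$ with $\Psi=0$ and $\bar m(T_1)=m_1$. This is the classical planning problem. We include the usual argument through the Schr\"odinger system, since we need a smooth solution.

Given $\mu\in C([0,T_1];\mathcal P)$ and $\phi_1\in\cD$, solve successively
$$\partial_t\phi+\cL\phi=f(\cdot,\mu)\phi,\quad\phi(T_1)=\phi_1;\qquad\partial_t\psi=\cL^*\psi-f(\cdot,\mu)\psi,\quad\psi(0)=m_0/\phi(0).$$
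Over a fixed positive time, the fundamental solution is bounded above and below by positive constants. Together with parabolic smoothing, this shows that $\phi(0)$ is bounded away from zero and bounded in every $C^r$, uniformly in $(\mu,\phi_1)$. The same then holds for $\psi(t)$, $t\le T_1$.

Put $\mu'=\phi\psi$ and $\phi_1'=c\,m_1/\psi(T_1)$, where $c$ normalizes the mass to one. The integral of $\phi\psi$ is constant in time, so $\mu'(t)\in\mathcal P$. The function $\phi'_1$ lies in a fixed compact convex set $\mathcal K\subset\cD$. When $\phi_1\in\mathcal K$, the flow $\mu'$ is Lipschitz in time with a fixed constant. By Schauder's theorem, the continuous map $(\mu,\phi_1)\mapsto(\mu',\phi_1')$ has a fixed point.

At this point $\mu(T_1)=c\,m_1$, so $c=1$. Put $\bar v=-\log\phi$. Then $\mu=\phi\psi$ solves the Fokker--Planck equation with drift $b-\nabla\bar v$ and initial value $m_0$. Hence $\bar m=\mu$ and $\Psi=0$.
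\end{proof}

\section{Decentralized strategies and $\epsilon$-Nash equilibria}

Let the leader use the strategy of Theorem \ref{thm-impl} in the game with $N$ followers. This covers the strategy of Theorem \ref{thm-exact}. Define
\begin{equation}\label{decentralized}
\hat u_i=-\nabla v(t,\hat x_i),\qquad d\hat x_i=[b(\hat x_i)+\hat u_i]dt+dW_i,\qquad\hat x_i(0)=\xi_i .
\end{equation}
The following result combines (\ref{gap}) with the monotonicity argument of \cite{LL}.

\begin{mythm}\label{thm-N}
Assume (A1), (A2) and (H). Then (\ref{decentralized}) is a $C/\sqrt N$-Nash equilibrium. If (A3) also holds, then $(m,\hat u)$ is the only mean field equilibrium for this strategy of the leader, and every $\epsilon$-Nash equilibrium in $\prod_i\mathscr U_i$ satisfies
\begin{equation}\label{rate}
\frac1N\sum_{i=1}^N\E\int_0^T|u_i+\nabla v(t,x_i)|^2dt+\sup_t\E|m^{(N)}(t)-m(t)|_*^2\le C\Big(\epsilon+\frac1{\sqrt N}\Big).
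\end{equation}
The constant depends only on $d$, $T$ and the Lipschitz constants in (A2).
\end{mythm}

\begin{proof}
Take any decentralized profile, and put $m'(t)=\frac1N\sum_i\Law(x_i(t)|\cF^0_T)$. The states are conditionally independent given $\cF_T^0$. Summing the variances of the Fourier coefficients gives $\E|m^{(N)}(t)-m'(t)|_*^2\le C/N$. A unilateral deviation moves $m^{(N)}$ by at most $C/N$. Hence
\begin{equation}\label{freeze}
|J_i^N(u_i',u_{-i})-J(u_i';m')|\le C/\sqrt N,\qquad u'_i\in\mathscr U_i .
\end{equation}
For the profile (\ref{decentralized}) we have $m'=m$. The first assertion follows from (\ref{freeze}) and (\ref{gap}).

Now assume (A3), and let the profile be an $\epsilon$-Nash equilibrium. By (\ref{freeze}), $J(u_i;m')\le J(\hat u_i;m')+\epsilon+C/\sqrt N$. With (\ref{gap}), this gives
$$\frac12\E\int_0^T|u_i+\nabla v(t,x_i)|^2dt\le[J(u_i;m)-J(u_i;m')]-[J(\hat u_i;m)-J(\hat u_i;m')]+\epsilon+\frac C{\sqrt N}.$$
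The average over $i$ of the difference of the two brackets is
$$\E\int_0^T\!\!\int[f(\cdot,m)-f(\cdot,m')]\,d(m'-m)\,dt+\E\int[g(\cdot,m(T))-g(\cdot,m'(T))]\,d(m'-m)(T),$$
which is nonpositive. This bounds the first term in (\ref{rate}). The second term is then bounded by (\ref{pinsker}) and the variance estimate above.

Finally, let $(m',u)$ be any mean field equilibrium. The same computation, without error terms, gives $u=-\nabla v(t,x)$. By pathwise uniqueness, $u=\hat u$ and $m'=m$.
\end{proof}

\section{Obstructions and examples}

\subsection{Deterministic and bounded strategies}

To treat arbitrary public filtrations, we first reduce them to finite data.

\begin{mylem}\label{lem-approx}
Let $(m,\hat u)$ be a mean field equilibrium for any strategy of the leader. Then $m(T_1)$ is the limit in probability of the conditional laws at $T_1$ of the optimal states for finite data of the form
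$$F^j=f(\cdot,m^j)+x_0^j\cdot V,\qquad G^j=g(\cdot,m^j(T)),\qquad|x_0^j|\le\operatorname{ess\,sup}|x_0| .$$
\end{mylem}

\begin{proof}
Approximate $\hat u$ in $L^2$ by adapted step controls $u^j$ which depend on $\Omega^0$ through finitely many events. Approximate $x_0$ and $m$ by adapted step processes $x_0^j,m^j$ with finitely many values, keeping the bound on $x_0$, so that
$$\E\int_0^T\big(|x_0^j-x_0|+|m^j-m|_*\big)dt+\E|m^j(T)-m(T)|_*\to0 .$$
The events used generate a finite, piecewise constant subfiltration of $\cF^0_t$. Let $J^j$ and $v^j$ be the cost and the value field of these finite data.

We have $J^j-J(\cdot\,;m)\to0$ uniformly over all controls. Also $J(u^j;m)\to\min J(\cdot\,;m)$, and the minimizer of $J^j$ belongs to $\mathscr U_1$. Hence $J^j(u^j)-\min J^j\to0$. By Lemma \ref{lem-ver}(i) and (\ref{pinsker}), the conditional laws generated by $u^j$ and by $-\nabla v^j$ become close. The former converge to $m$, because $u^j\to\hat u$ in $L^2$.
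\end{proof}

The next theorem is the counterpart, for our game, of the obstruction in \cite{BMS}.

\begin{mythm}\label{thm-nogo}
Assume (A1) and (A2). For every $R$ there is a compact set $\mathcal K_R\subset C^\infty(\T)$ with the following property. If $\int_0^T|u_0|dt\le R$ almost surely, then every mean field equilibrium satisfies $m(T_1)\in\mathcal K_R$ almost surely. The set $\mathcal E=\cD\cap\bigcup_{R\in\mathbb N}\mathcal K_R$ is meagre in $\cD$. In particular, no deterministic or bounded strategy reaches a given target in $\cD\setminus\mathcal E$ with positive probability.
\end{mythm}

\begin{proof}
By (\ref{price}), $|x_0|\le CR$. By Lemma \ref{lem-ver}(iii), the approximating laws in Lemma \ref{lem-approx} have densities whose $C^r$ norms are at most some constants $C_r(R)$. These bounds define a compact set $\mathcal K_R$ of probability densities, which is also weakly closed. So it contains $m(T_1)$ almost surely. The set $\cD$ is open in an infinite-dimensional affine Fr\'echet space, in which compact sets are nowhere dense.
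\end{proof}

Now give the leader the tracking cost
$$J_0=\E\Big\{|m(T_1)-m_1|_*^2+R_0\int_0^T|u_0|^2dt\Big\},\qquad R_0>0.$$
Let $\mathcal V(R_0)$ be its infimum over all strategies and their mean field equilibria. Let $\mathcal V_{\rm det}(R_0)$ be the same infimum with $u_0$ deterministic.

\begin{mycor}\label{cor-value}
Assume (A1), (A2) and (H). For every $m_1\in\cD$ we have $\mathcal V(R_0)=O(R_0)$. For $m_1\in\cD\setminus\mathcal E$ we have $\mathcal V_{\rm det}(R_0)/R_0\to\infty$ as $R_0\to0$.
\end{mycor}

\begin{proof}
The first assertion follows from Theorem \ref{thm-exact}. Suppose that $\mathcal V_{\rm det}(R_0)\le CR_0$ along a sequence $R_0\to0$. Then there are deterministic controls of bounded energy for which $m(T_1)\to m_1$ in probability. Hence $m_1\in\mathcal K_R$ for some $R$.
\end{proof}

\subsection{Instruments satisfying (H)}

\begin{mythm}\label{thm-one}
Let $k=1$. For every $d\ge1$, the smooth functions $V:\T\to\R$ satisfying (H) form a nonempty set, which is relatively open for the uniform norm. In particular, it contains trigonometric polynomials.
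\end{mythm}

\begin{proof}
By Proposition \ref{pro-H}, it suffices to find one coupled $V$ with enough wells. The function $y_1\mathrm e^{-|y|^2}$ has squared gradient
$$\mathrm e^{-2|y|^2}(1-4y_1^2+4y_1^2|y|^2).$$
This is at most $\mathrm e^{-2|y|^2}$ for $|y|\le1$, and at most $4\mathrm e^{-3}$ for $|y|\ge1$. Cutting the function off far from the origin, we obtain $\beta\in C_c^\infty(\R^d)$ such that $|\nabla\beta|^2$ attains its maximum $1$ only at $0$, with negative definite Hessian there.

Let $z^1,\dots,z^L$ be a $\frac18$-net of $\T$. Choose a smooth function $U$ which equals $j$ near $z^j$, and a number $\Gamma>L^2+\|\nabla U\|_\infty^2+2L\|U\|_\infty$. For small $\eta>0$, put
$$V(y)=U(y)+\eta\sum_{l=1}^L\sqrt{\Gamma-l^2}\;\beta\Big(\frac{y-z^l}\eta\Big),\qquad h_j=-|\nabla V|^2-2jV .$$
Each $h_j$ belongs to $\cA$ by Lemma \ref{lem-rules}. Outside the bumps we have $-h_j<\Gamma$. On the $l$th bump, in the variable $\zeta=(y-z^l)/\eta$,
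$$-h_j=(\Gamma-l^2)|\nabla\beta(\zeta)|^2+2jl+O(\eta)\quad\text{in }C^2 .$$
The maximum on this bump is $\Gamma+j^2-(l-j)^2+O(\eta)$. So for small $\eta$ the function $h_j$ has a unique global minimum, which is nondegenerate and lies in the $j$th bump. This point is a well. Finally, $V$ is coupled because $\partial_1\partial_l\beta\not\equiv0$ for each $l\ne1$.
\end{proof}

For Fourier instruments the answer is complete. The condition below is the one found in \cite[Proposition 2.5]{DN} for the saturation of trigonometric potentials.

\begin{mythm}\label{thm-fourier}
Let $\mathcal N\subset\Z^d\setminus\{0\}$ be finite, and let $V=(\cos(n\cdot y),\sin(n\cdot y))_{n\in\mathcal N}$. The following statements are equivalent.

(i) $\mathcal N$ generates the group $\Z^d$, and it is not the union of two nonempty mutually orthogonal sets.

(ii) Condition (H) holds.

(iii) Problem {\bf (P0)} is solvable for all $b,f,g,m_0$ satisfying (A1) and (A2), and all $m_1\in\cD$.
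\end{mythm}

\begin{proof}
Assume (i). Let $\mathcal S$ be the set of good frequencies, which is symmetric and contains $\mathcal N\cup\{0\}$. By (\ref{add}), it contains the sum of any two of its elements which are not orthogonal. Hence $\Z n\subset\mathcal S$ for $n\in\mathcal N$.

Suppose that a subgroup $\Lambda$ lies in $\mathcal S$, and that $n\in\mathcal N$ satisfies $n\cdot l'\ne0$ for some $l'\in\Lambda$. Take $l\in\Lambda$, an integer $j\ne0$ and a large integer $K$. Then $(l+Kl')\cdot jn\ne0$, so $l+Kl'+jn\in\mathcal S$. This vector is not orthogonal to $-Kl'$, so $l+jn\in\mathcal S$. Thus $\Lambda+\Z n\subset\mathcal S$. By (i), we can add the elements of $\mathcal N$ one at a time and obtain $\mathcal S=\Z^d$. This proves (ii).

Statement (ii) implies (iii) by Theorem \ref{thm-exact}.

Suppose now that (i) fails. Take $b=f=g=0$ and $m_0$ uniform. If $\mathcal N$ does not generate $\Z^d$, then $V$ is invariant under a nonzero translation of $\T$. For finite data, the value field and the optimal conditional law are invariant under it too.

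If $\mathcal N$ generates $\Z^d$ but splits, then each $\mathbf 1_j$ is the sum of two orthogonal integer vectors, one from each of the two sublattices. So $\mathbf 1_j$ lies in one of them, and therefore $V$ is not coupled. For finite data, the value field then has the form $v'(y')+v''(y'')$, and the optimal conditional law is a product measure.

Translation invariance and the product property are both preserved under weak limits. By Lemma \ref{lem-approx}, the relevant one holds for $m(T_1)$ under every strategy. It fails for some $m_1\in\cD$, so (iii) is false.
\end{proof}

\section{Conclusions}

We have shown that, under (H), a leader with finitely many public prices can impose any smooth positive distribution on her followers, exactly and with finite energy. A suitably chosen scalar instrument is enough in any dimension. For generic targets, the strategy must be both random and unbounded.

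Several restrictions remain. The leader has full commitment and chooses the public filtration. Her announcements are instantaneous, so the proof does not cover the Brownian public filtration of \cite{CS}. The target time lies strictly before $T$. Condition (H) is shown to be necessary only for Fourier instruments. Finally, the energy of our strategy is finite but may be very large, and its minimal value is not determined here.

\end{document}
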